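# Near-Optimal Pruning for Compositional and Categorical Time Series Over Any Alphabet, Given a Tolerance on the Penalty

Claude

*Autonomous unpublished manuscript*

**Keywords:** change-point detection | compositional time series | dynamic programming | lower bounds | pruning

## ABSTRACT

Compositional and categorical time series can be segmented by minimizing a penalized entropy. The cost of the dynamic program is governed by the number of candidate change-points that survive pruning. We determine, up to logarithmic factors, how many candidates are needed in the worst case when the penalty of a segment may be inflated by a factor of at most $1+\eta$. We give a deterministic one-pass rule that keeps $\mathcal O(\eta^{-2}\log^5 n)$ candidates on every signal of known length $n$. The bound does not depend on the number of symbols, the penalty or the number of changes, and zero components are allowed. Conversely, every pruning algorithm needs $\Omega(\eta^{-2})$ candidates on some compositional signal with at most $\eta^{-2}$ components. We then show that a tolerance is necessary. On categorical signals with $\mathcal O(\log n)$ symbols and the BIC penalty, exact pruning keeps $\Omega(n/\log^5 n)$ candidates in the worst case. Under the Orthogonal Vectors Hypothesis, no exact algorithm of any kind runs in time $\mathcal O(n^{2-\epsilon})$ on alphabets of size $c\log n$, for a constant $c$ that depends on $\epsilon>0$. The results are asymptotic, and the constants are not tuned for practical use.

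## 1 | Introduction

Change-point detection divides a time series into segments on which its statistical behaviour is stable. A standard approach minimizes a sum of segment costs plus a penalty for each segment. Dynamic programming finds the minimum with a quadratic number of cost evaluations (Jackson et al. 2005). Most work on accelerating it concerns pruning, that is, discarding indices that no longer need to be considered as the last change-point.

This article is about signals with values in the probability simplex. They include proportions, posterior class probabilities and, through one-hot encoding, sequences of symbols such as text, logs or DNA. Truong and Runge (2024) proposed an entropy cost for these signals, together with an exact pruning rule, DuST, based on Lagrangian duality. DuST prunes well in their experiments. Its proved worst-case complexity is quadratic, and they leave a finer analysis open.

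Two features make the setting difficult. First, the alphabet may be large, whereas pruning based on the geometry of the parameter space deteriorates quickly with the dimension (Pishchagina, Rigaill, and Runge 2023). Second, rare symbols put the segment means on the boundary of the simplex, where the entropy has unbounded curvature. We ask whether any pruning rule can be efficient on all such signals. The answer depends on whether the penalty must be respected exactly or only up to a factor $1+\eta$.

We make three contributions:

- We give a one-pass rule that keeps $\mathcal O(\eta^{-2}\log^5n)$ candidates on every compositional signal, whatever the alphabet. For fixed $\eta$, its running time is near-linear in the number of non-zero entries.
- We prove that no pruning algorithm can improve the factor $\eta^{-2}$ when the number of components is unrestricted.
- We prove that the exact problem is nearly quadratic in the worst case, already for categorical signals with logarithmically many symbols and the BIC penalty. This is unconditional for pruning algorithms, and holds for all algorithms under the Orthogonal Vectors Hypothesis.

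Section 2 defines the problem and states the results. Section 3 reviews earlier methods and presents the new rule. The longer proofs are in the appendices.

## 2 | Segmentation With a Tolerance on the Penalty

### 2.1 | Model

Let $\boldsymbol y_1,\dots,\boldsymbol y_n$, with $n\ge2$, belong to the simplex $\Delta^{D-1}\subset\mathbb R^D$. The signal is *categorical* if every observation is a vertex of the simplex. We write $z$ for the total number of non-zero entries, so $z=n$ for categorical signals and $z\le nD$ in general.

For an interval $J=(a,b]$ of integers, let $\mathbf S_J=\mathbf S_{a..b}:=\boldsymbol y_{a+1}+\dots+\boldsymbol y_b$. The statistical motivation is a signal with piecewise constant mean, but none of our results makes a distributional assumption. Logarithms are natural unless a base is shown, and $0\log0=0$.

### 2.2 | Proposed Estimator

We use the entropy cost of Truong and Runge (2024),

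$$c(J):=-\sum_{i=1}^D S_{J,i}\log\frac{S_{J,i}}{|J|},$$

also written $c(a..b)$. A segmentation $\mathcal T$ is a set of intervals that partition $(0,n]$. For a penalty $\beta>0$, its criterion is

$$F_\beta(\mathcal T):=\sum_{J\in\mathcal T}\big[c(J)+\beta\big].\tag{1}$$

For categorical data, (1) is a penalized negative log-likelihood, and the Bayesian information criterion gives $\beta_{\rm BIC}=(D-1)\log(n)/2$.

**Definition 1.** Let $\eta\in[0,1]$. A segmentation $\widehat{\mathcal T}$ is an *$\eta$-solution* if

$$F_\beta(\widehat{\mathcal T})\le F_\beta(\mathcal T)+\eta\beta\,|\mathcal T\setminus\widehat{\mathcal T}|\quad\text{for every segmentation }\mathcal T.\tag{2}$$

**Remark 1.** The $0$-solutions are the minimizers of (1). An $\eta$-solution is an exact minimizer of a criterion in which each segment is charged either $\beta$ or $(1+\eta)\beta$. In particular, $F_\beta(\widehat{\mathcal T})\le\min_{\mathcal T}F_{(1+\eta)\beta}(\mathcal T)$. The error is proportional to the number of segments, whatever their lengths.

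To state lower bounds, we need a definition of pruning that does not refer to a particular test.

**Definition 2.** A *pruning algorithm* holds, at each time $t$, a set $\mathcal A_t\subset\{0,\dots,t\}$ of candidates. This set is determined by $\boldsymbol y_1,\dots,\boldsymbol y_t$ and the parameters $n,D,\beta,\eta$. Whenever $(a,b]$ is a segment of the final output and $a\le t<b$, the index $a$ must belong to $\mathcal A_t$.

The definition covers PELT, functional pruning and DuST (for each value of its random draws). It places no limit on the computation used to choose $\mathcal A_t$.

### 2.3 | Theoretical Study

Running times in the upper bounds count arithmetic operations, logarithms and square roots at unit cost. Our main result concerns Algorithm 1 of Section 3.2.

**Theorem 1.** *There is a bound $M=\mathcal O(\eta^{-2}\log^5n)$, with an absolute implied constant, such that the following holds for all $D\ge2$, $\beta>0$, $\eta\in(0,1]$ and every compositional signal of length $n$. Algorithm 1 reads the signal once, keeps at most $M$ candidates, and returns an $\eta$-solution. It uses $\mathcal O(Mz)$ operations and $\mathcal O(MD)$ memory words, in addition to $n$ back-pointers.*

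A categorical signal over any alphabet is therefore segmented in time $\mathcal O(\eta^{-2}n\log^5n)$. The next result shows that the power of $\eta$ in the number of candidates is optimal.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $0<\eta\le c$ and $\beta\ge1$, there exist $n\le C\beta\eta^{-6}$ and $D\le\eta^{-2}$ with the following property. Any pruning algorithm that returns an $\eta$-solution for every compositional signal of length $n$ with $D$ components keeps at least $c\eta^{-2}$ candidates on one of them.*

The second part of our last theorem uses a standard, unproved hypothesis (Williams 2005; Chen and Williams 2019).

**Assumption 1 (Orthogonal Vectors Hypothesis).** For every $\epsilon>0$, there is a constant $c$ such that no bounded-error algorithm decides in time $\mathcal O(N^{2-\epsilon})$ whether two sets of $N$ vectors in $\{0,1\}^{\lceil c\log N\rceil}$ contain an orthogonal pair, with one vector from each set.

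**Theorem 3.** *Consider categorical signals, the penalty $\beta=\beta_{\rm BIC}$, and any tolerance $0\le\eta\le n^{-2}$.*

*(a) For infinitely many $n$, and for some $D=\mathcal O(\log n)$, every pruning algorithm that always returns an $\eta$-solution has $|\mathcal A_t|=\Omega(n/\log^5n)$ for all $n/4\le t\le n/2$ on some signal.*

*(b) Under Assumption 1, for every $\epsilon>0$ there is a constant $c$ such that no algorithm, in the same model of computation, finds an $\eta$-solution in time $\mathcal O(n^{2-\epsilon})$ for all signals with $D\le c\log n$.*

Part (a) shows that no refinement of the DuST test can avoid $\Omega(n^2/\log^5n)$ cost evaluations in the worst case. Theorems 2 and 3 are proved in Appendices C and D.

## 3 | Optimization for Large Alphabets

### 3.1 | Related Work on Dynamic Programming Approaches

Optimal partitioning (Jackson et al. 2005) computes the minimum $V_t$ of (1) on the first $t$ observations from

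$$V_t=\min_{s<t}\big[V_s+c(s..t)+\beta\big],\qquad V_0=0.$$

PELT (Killick, Fearnhead, and Eckley 2012) prunes this recursion effectively when changes are frequent. Functional pruning (Rigaill 2015; Maidstone et al. 2017) also prunes inside long segments, but is hard to carry out with several parameters. DuST and its extension to exponential families (Runge, Truong, and Querné 2025) replace the functional test by a dual bound. The convex-hull rule of Romano et al. (2026) treats univariate models.

All these rules are exact. Runge, Truong, and Querné (2025, Proposition 2) give a real-valued signal on which no index can be pruned in the Gaussian model, and extend the example to other continuous families. Theorem 3(a) is a categorical counterpart, while Theorem 3(b) applies beyond pruning.

The classical approximation schemes have a multiplicative guarantee (Guha, Koudas, and Shim 2006; Tatti 2019). For entropy costs, Ferragina, Nitto, and Venturini (2011) obtain a factor $1+\epsilon$ in time $\mathcal O(n\log_{1+\epsilon}n)$, and leave subquadratic exact partitioning open. The entropy of a noisy signal is of order $n$, so such a scheme may make an error of order $\epsilon n$. To resolve one change near the detection threshold, it needs $\epsilon$ of order $\beta/n$, and the time bound becomes about $n^2/\beta$. Other accelerations prune probabilistically (James and Matteson 2015) or share model fits between nearby intervals (Qian, Wang, and Zou 2023). Their guarantees are probabilistic, whereas (2) is required here for every input.

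We borrow two ideas. Grouping candidates by geometrically increasing age comes from live-and-die coding and its successors (Willems and Krom 1997; György, Linder, and Lugosi 2012), and from exponential histograms (Datar et al. 2002). The flatness condition below is a multiscale constraint in the spirit of Frick, Munk, and Sieling (2014); see also Runge et al. (2026). The new ingredient is Proposition 2, which shows that flatness bounds the number of distinguishable candidates independently of the alphabet.

### 3.2 | Hellinger Thinning: A New Pruning Method

Set

$$\delta=\eta\beta,\qquad\gamma=5\beta,\qquad\lambda=\log_2n,\qquad L=2+\log n,$$

$$\kappa=\frac{\eta}{40\lambda},\qquad\rho=\frac{\gamma\kappa^2}{4L},\qquad m=\Big\lfloor1+\frac1\kappa+\frac{200\gamma\lambda}{\rho}\Big\rfloor=\mathcal O(\eta^{-2}\log^4n).$$

The algorithm computes values $W_t$ in place of $V_t$. For every $s<t$, pruned or not, define

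$$W_t^s:=W_s+c(s..t)+\beta,\qquad\boldsymbol u_s:=\sqrt{\mathbf S_{s..t}/(t-s)}.$$

The square root is taken componentwise, and the time $t$ is implicit in $\boldsymbol u_s$. The Euclidean distance between two such vectors is the Hellinger distance between the segment means.

Let $N<t$ be a power of two that divides $t$. At time $t$, we split the candidates in $[t-2N,t-N)$ into *cells* by scanning them in decreasing order. The first candidate is the *anchor* of the first cell. A later candidate $s$ joins the current cell, whose anchor is $r$, if

$$r-s\le\kappa N\quad\text{and}\quad N\|\boldsymbol u_s-\boldsymbol u_r\|^2\le\rho.\tag{3}$$

Otherwise, $s$ becomes the anchor of a new cell.

**Algorithm 1** Hellinger thinning.

```
Require: signal y, length n, penalty β > 0, tolerance η in (0,1]
W_0 ← 0,  A ← {0}
for t = 1, ..., n do
    W_t ← min over s in A of W_t^s;   τ_t ← a minimizer
    for each N in {1, 2, 4, ...} with N < t and N dividing t do
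        split A ∩ [t−2N, t−N) into cells using (3)
        in each of the first m cells, keep one index minimizing W_t^s
        delete all other indices of A ∩ [t−2N, t−N)
    end for
    A ← A ∪ {t}
end for
return the segmentation obtained by following τ back from n
```

For the analysis, let $\boldsymbol X\in\mathbb R_+^D$ have total mass $|\boldsymbol X|$, let $\boldsymbol\mu\in\Delta^{D-1}$, and define the excess cost

$$E(\boldsymbol X,\boldsymbol\mu):=\sum_i\Big[X_i\log\frac{X_i}{|\boldsymbol X|\mu_i}-X_i+|\boldsymbol X|\mu_i\Big].$$

Each summand is non-negative. If an interval $I$ with mean $\boldsymbol\mu$ is cut into pieces $J$, then

$$c(I)-\sum_Jc(J)=\sum_JE(\mathbf S_J,\boldsymbol\mu).\tag{4}$$

Call an interval *flat* if there is a $\boldsymbol\mu$ such that $E(\mathbf S_J,\boldsymbol\mu)\le\gamma$ for all its subintervals $J$. Subintervals of a flat interval are flat.

The first proposition says that two candidates in the same cell evolve almost in parallel.

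**Proposition 1.** *Let $s$ and $s'$ lie in the same cell at time $t$. If $t<T\le n$ and $(s,T]$ is flat, then*

$$W_T^{s'}-W_T^s\le W_t^{s'}-W_t^s+\delta/\lambda.$$

The second says that the cap of $m$ cells is harmless.

**Proposition 2.** *If a candidate $s$ is scanned at time $t$ and $(s,t]$ is flat, then $s$ lies in one of the first $m$ cells.*

These are proved in Appendices A and B.

We also need the schedule of the thinnings. The dyadic block $[jN,(j+1)N)$ is thinned once, at time $(j+2)N$. Its parent block, of length $2N$, is thinned at time $(j+3)N$ or $(j+4)N$. The blocks containing a given index are thus thinned in order of increasing length, and at most $\lambda$ lengths occur.

**Proposition 3.** *For all $0\le s<T\le n$, we have $W_T\le W_T^s+\delta$.*

*Proof.* We use induction on $T$. It suffices to treat an index $s$ that minimizes $W_T^s$ among all indices below $T$, including the pruned ones.

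We first show that

$$W_T^r\le W_T^s+\delta\quad\Longrightarrow\quad(r,T]\text{ is flat}.\tag{5}$$

Let $\boldsymbol\mu$ be the mean on $(r,T]$, and let $J$ be a proper subinterval. Cut $(r,T]$ at the ends of $J$. This makes one or two cuts; let $v$ be the last one, and let $g$ be the quantity (4). The induction hypothesis, applied to the pieces before $v$, gives

$$W_T^v\le W_T^r-g+2(\beta+\delta).$$

Since $W_T^v\ge W_T^s\ge W_T^r-\delta$, we obtain $E(\mathbf S_J,\boldsymbol\mu)\le g\le2\beta+3\delta\le\gamma$. This proves (5).

We now follow $s_0=s$ through the algorithm. Suppose that $W_T^{s_j}\le W_T^s+j\delta/\lambda$ with $j\le\lambda$, and that $s_j$ is deleted at a time $t<T$. By (5), the intervals $(s_j,T]$ and $(s_j,t]$ are flat. By Proposition 2, the cell of $s_j$ has a survivor $s_{j+1}$, which satisfies $W_t^{s_{j+1}}\le W_t^{s_j}$. Proposition 1 then gives

$$W_T^{s_{j+1}}\le W_T^s+(j+1)\delta/\lambda.$$

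Successive deletions occur in blocks of increasing length, so there are at most $\lambda$ of them. The last index of the chain is a candidate at step $T$, and therefore $W_T\le W_T^s+\delta$. □

*Proof of Theorem 1.* By construction, $W_n=F_\beta(\widehat{\mathcal T})$, and $W_b-W_a=c(a..b)+\beta$ for each segment $(a,b]$ of $\widehat{\mathcal T}$. For any other segment, Proposition 3 gives $W_b-W_a\le c(a..b)+\beta+\delta$. Summing over the segments of $\mathcal T$ proves (2).

At the end of step $t$, each candidate other than $t-1$ and $t$ lies in a block that has been thinned and whose parent has not. Such a block satisfies $(j+2)N\le t<(j+4)N$. There are at most two of them for each $N$, and each holds at most $m$ candidates. We may therefore take $M=2+2m\lambda$.

Each candidate stores $\mathbf S_{s..t}$ in a lazily initialized array, along with the list of its non-zero coordinates and the sum $\sum_iS_{s..t,i}\log S_{s..t,i}$. A non-zero entry of the signal updates these in constant time, for a total of $\mathcal O(Mz)$ operations.

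A block holds at most $2m$ candidates before it is thinned. Since $\|\boldsymbol u_s-\boldsymbol u_r\|^2=2-2\boldsymbol u_s^\top\boldsymbol u_r$, a test (3) takes time at most proportional to the number of non-zero entries in the last $2N$ observations. For each $N$, these numbers sum to at most $2z$ over all thinning times. Thinning thus takes $\mathcal O(m\lambda z)=\mathcal O(Mz)$ operations. □

**Remark 2.** The PELT test can be added with a margin: delete $s$ when $W_s+c(s..t)>W_t+\delta$. Such an index satisfies $W_T^s>W_T^t+\delta$ for all $T>t$, so it never occurs in the chain $(s_j)$.

### 3.3 | Recovering the Exact Optimum

The algorithm also provides a safe screening rule for the exact problem. Run it with penalty $\beta'=\beta/(1+\eta)$, obtaining values $W_t$ and a segmentation $\widehat{\mathcal T}$. Run it again on the reversed signal, and let $W'_t$ be the value found for the interval $(t,n]$, with $W_n'=0$. Define

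$$\mathcal U:=\{t:\ W_t+W'_t\le F_\beta(\widehat{\mathcal T})\}.$$

**Corollary 1.** *The set $\mathcal U$ contains all the boundaries of every minimizer of $F_\beta$. An exact minimizer can therefore be computed in $\mathcal O(Mz+D|\mathcal U|^2)$ operations. Each element of $\mathcal U$ is a boundary of a segmentation $\mathcal T$ with $F_{\beta'}(\mathcal T)\le V_n+\eta\beta|\widehat{\mathcal T}|$.*

*Proof.* By Proposition 3, $W_t$ and $W'_t$ are at most the optimal costs of $(0,t]$ and $(t,n]$ at penalty $\beta$. At a boundary $t$ of a minimizer, this gives $W_t+W'_t\le V_n\le F_\beta(\widehat{\mathcal T})$. It then suffices to run optimal partitioning on $\mathcal U$.

For the last claim, $W_t+W'_t$ is the value of $F_{\beta'}$ on a segmentation with a boundary at $t$. Moreover, $F_\beta(\widehat{\mathcal T})=W_n+(\beta-\beta')|\widehat{\mathcal T}|\le V_n+\eta\beta|\widehat{\mathcal T}|$. □

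For fixed $\eta$, exact segmentation thus takes time $nD$, up to logarithmic factors, whenever $|\mathcal U|\le\sqrt n$.

## 4 | Conclusion

With a relative tolerance $\eta$ on the penalty, pruning for the entropy cost needs $\eta^{-2}$ candidates in the worst case, up to logarithmic factors, and the upper bound holds for every alphabet. Without a tolerance, it may need nearly $n$ candidates, even for categorical data and the BIC penalty.

The results have limits. With the constants proved here, the bound $M$ exceeds $n$ at realistic sample sizes, and we report no experiments. The optimal power of $\log n$ is unknown. Both lower bounds use growing alphabets, so they do not settle the complexity for a fixed small alphabet such as that of DNA.

## Appendix A

### Proof of Proposition 1

We use the inequality

$$x\log^2x\le\big(2+\max(\log x,0)\big)(x\log x-x+1),\qquad x>0,\tag{A1}$$

a version of a known comparison between moments of a log-likelihood ratio (Yang and Barron 1998). For $x\le1$, the right side minus the left side has derivative $-\log^2x$ and vanishes at $1$. For $x\ge1$, this difference equals $(x+1)\log x-2(x-1)$, which is non-negative.

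For non-negative vectors, let $d(\boldsymbol p,\boldsymbol r):=\sum_i[p_i\log(p_i/r_i)-p_i+r_i]$. Put $\boldsymbol C=\mathbf S_{t..T}$ and

$$G(\ell,\boldsymbol p):=\min_{\boldsymbol r\in\mathbb R_+^D}\big[\ell\,d(\boldsymbol p,\boldsymbol r)+|\boldsymbol C|\,d(\boldsymbol C/|\boldsymbol C|,\boldsymbol r)\big].$$

The minimum is attained at $\boldsymbol r=(\ell\boldsymbol p+\boldsymbol C)/(\ell+|\boldsymbol C|)$.

Let $\ell,\boldsymbol p$ be the length and mean of $(s,t]$, and let $\ell',\boldsymbol p'$ be those of $(s',t]$. By (4),

$$W_T^s=W_t^s+c(t..T)+G(\ell,\boldsymbol p),$$

and likewise for $s'$. We must therefore show that $G(\ell',\boldsymbol p')-G(\ell,\boldsymbol p)\le\delta/\lambda$. Flatness of $(s,T]$ gives $G(\ell,\boldsymbol p)\le2\gamma$.

Let $\boldsymbol e=\sqrt{\boldsymbol p'}-\sqrt{\boldsymbol p}$, and let $\boldsymbol p(v)=(\sqrt{\boldsymbol p}+v\boldsymbol e)^2$ componentwise. On $0<v<1$, each coordinate is either positive or identically zero, and we omit the latter kind. With $\boldsymbol r(v)$ the minimizer,

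$$\frac{d}{dv}G(\ell,\boldsymbol p(v))=2\ell\sum_ie_i\sqrt{p_i(v)}\,\log\frac{p_i(v)}{r_i(v)}.$$

Each ratio $p_i(v)/r_i(v)$ is at most $(\ell+|\boldsymbol C|)/\ell\le n$. By the Cauchy–Schwarz inequality and (A1), the derivative is at most

$$2\ell\|\boldsymbol e\|\sqrt{L\,d(\boldsymbol p(v),\boldsymbol r(v))}\le2\|\boldsymbol e\|\sqrt{L\ell\,G(\ell,\boldsymbol p(v))}.$$

Integrating, and using continuity at the endpoints, gives

$$\sqrt{G(\ell,\boldsymbol p')}\le\sqrt{G(\ell,\boldsymbol p)}+\sqrt{L\ell}\,\|\boldsymbol e\|.$$

Since $s$ and $s'$ share a cell, we have $N<\ell\le2N$, $\ell'\le(1+\kappa)\ell$ and $\|\boldsymbol e\|^2\le4\rho/N$. Hence $L\ell\|\boldsymbol e\|^2\le8L\rho=2\gamma\kappa^2$. The definition of $G$ also gives $G(\ell',\boldsymbol p')\le(1+\kappa)G(\ell,\boldsymbol p')$. Combining these bounds with $G(\ell,\boldsymbol p)\le2\gamma$,

$$G(\ell',\boldsymbol p')-G(\ell,\boldsymbol p)\le2\gamma\big[(1+\kappa)^3-1\big]\le8\gamma\kappa=\delta/\lambda.\qquad\square$$

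## Appendix B

### Proof of Proposition 2

Suppose that $s$ lies in cell $q+1$, and let $r_1>\dots>r_{q+1}\ge s$ be the anchors. We prove that

$$\sum_{l=1}^qN\|\boldsymbol u_{r_{l+1}}-\boldsymbol u_{r_l}\|^2\le200\gamma\log_2(2N)\le200\gamma\lambda.\tag{B1}$$

This is sufficient. Each pair of consecutive anchors violates one of the two conditions in (3). At most $1/\kappa$ pairs violate the first, and by (B1) at most $200\gamma\lambda/\rho$ violate the second. Hence $q+1\le m$.

#### B.1 | Reduction to a Sum Over Gaps

Let $\boldsymbol\nu$ be the mean on $(t-N,t]$. For $J\subset(s,t]$, put

$$H_i(J):=\big(\sqrt{S_{J,i}}-\sqrt{|J|\nu_i}\big)^2,\qquad H(J):=\sum_iH_i(J).$$

Since $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, flatness gives $\|\sqrt{\mathbf S_J}-\sqrt{|J|\boldsymbol\mu}\|^2\le\gamma$ for every such $J$. We apply this to $J$ and to $(t-N,t]$, and use the triangle inequality. It follows that

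$$H(J)\le4\gamma\ \text{ if }|J|\le N,\qquad H(J)\le6\gamma\ \text{ if }|J|\le2N.\tag{B2}$$

Consider a *gap* $J=(r_{l+1},r_l]$, with length $\alpha$ and sum $\boldsymbol a=\mathbf S_J$. Let $\ell,\boldsymbol p$ be the length and mean of $(r_l,t]$, and let $\ell',\boldsymbol p'$ be those of $(r_{l+1},t]$. Define $\widetilde{\boldsymbol p}=(\ell\boldsymbol p+\alpha\boldsymbol\nu)/\ell'$.

We have $\ell\ge N$, and $\ell\boldsymbol p\ge N\boldsymbol\nu$ componentwise. With the convention $0/0=0$,

$$N\|\sqrt{\boldsymbol p'}-\sqrt{\widetilde{\boldsymbol p}}\|^2\le\sum_i\big(\sqrt{\ell p_i+a_i}-\sqrt{\ell p_i+\alpha\nu_i}\big)^2\le\sum_i\Phi_i(J),$$

where

$$\Phi_i(J):=\frac{(a_i-\alpha\nu_i)^2}{a_i+4N\nu_i}.$$

By convexity of the squared Hellinger distance and (B2),

$$N\|\sqrt{\widetilde{\boldsymbol p}}-\sqrt{\boldsymbol p}\|^2\le\frac{N\alpha}{\ell'}\|\sqrt{\boldsymbol\nu}-\sqrt{\boldsymbol p}\|^2\le\frac{6\gamma\alpha}{N}.$$

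The gaps have total length at most $N$. The left side of (B1) is therefore at most

$$12\gamma+2\sum_{J,i}\Phi_i(J).\tag{B3}$$

#### B.2 | Regular Terms

Suppose that $a_i\le16\alpha\nu_i$. Then

$$(a_i-\alpha\nu_i)^2=(\sqrt{a_i}+\sqrt{\alpha\nu_i})^2H_i(J)\le25\alpha\nu_iH_i(J),$$

so $\Phi_i(J)\le25\alpha H_i(J)/(4N)$. By (B2), these terms sum to at most $25\gamma$ over all gaps and symbols.

#### B.3 | Bursts

Call $(J,i)$ a *burst* if $a_i>16\alpha\nu_i$. We charge each burst to a longer window in which symbol $i$ is still over-represented.

The *scale* of the burst is the largest $w\in\{1,2,4,\dots,N\}$ such that $8w\nu_i\le a_i$. Either $w=N$, or $a_i<16w\nu_i$. In both cases, $\alpha\le w$ and

$$\Phi_i(J)\le\frac{a_i^2}{a_i+4N\nu_i}\le\frac{4w}{N}\,a_i.\tag{B4}$$

Fix $w$, and consider the $N/w$ windows

$$\Omega_k=\big(t-2N+kw,\ t-2N+(k+2)w\big]\cap(s,t-N],\qquad0\le k<N/w.$$

Every gap of length at most $w$ is contained in one of them. Assign each burst of scale $w$ to one window that contains its gap.

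If a burst of symbol $i$ is assigned to $\Omega$, then $S_{\Omega,i}\ge8w\nu_i\ge4|\Omega|\nu_i$, and so $H_i(\Omega)\ge S_{\Omega,i}/4$. The gaps are disjoint, so the masses $a_i$ of all the bursts of symbol $i$ assigned to $\Omega$ sum to at most $S_{\Omega,i}\le4H_i(\Omega)$. By (B2) and (B4), the bursts of scale $w$ contribute at most

$$\frac{4w}{N}\sum_k4H(\Omega_k)\le\frac{4w}N\cdot\frac Nw\cdot16\gamma=64\gamma.$$

There are $\log_2(2N)$ scales. Thus (B3) is at most $62\gamma+128\gamma\log_2(2N)$, which proves (B1). □

## Appendix C

### Proof of Theorem 2

We build $k$ signals with a common prefix, each of which forces a change-point in a different location within that prefix. We first do so for a quadratic score in continuous time.

#### C.1 | A Quadratic Model

Fix a small absolute constant $\varepsilon$ such that $1/\varepsilon$ is an integer. Divide the window $[2-\varepsilon^2,2+\varepsilon^2]$ into $k$ *slots* of width $w=2\varepsilon^2/k$. Let $h_j$ be the symmetric tent function of height $\varepsilon\sqrt w$ supported on slot $j$.

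Define $a(u)=\sqrt{u(4-u)-\varepsilon^2u^2/16}$ on the window, and extend it linearly on each side so that $a(0)=a(4)=0$. For $1\le i\le k$, define a path in $\mathbb R^{k+1}$ by

$$\boldsymbol Z(u)=a(u)\boldsymbol e_0+\sum_{j=1}^kh_j(u)\boldsymbol e_j-\varepsilon\max(u-3,0)\,\boldsymbol e_i,\qquad0\le u\le4.$$

An interval $(u,v]$ has *gain* $\|\boldsymbol Z(v)-\boldsymbol Z(u)\|^2/(v-u)$. The *score* of a partition of $(0,4]$ is its total gain minus its number of pieces.

*One piece.* The score is $\varepsilon^2/4-1$.

*Two pieces.* With a cut at $u$, the score is $\varepsilon^2/4-2+\varphi(u)$, where

$$\varphi(u)=\frac{4\|\boldsymbol Z(u)-u\boldsymbol Z(4)/4\|^2}{u(4-u)}.$$

On the window, the choice of $a$ gives

$$\varphi(u)=4+\frac{4\sum_jh_j(u)^2+2\varepsilon u\,h_i(u)}{u(4-u)}.$$

Hence $\varphi\ge4+\frac23\varepsilon^2\sqrt w$ at the centre of slot $i$. On the window, outside the interior of slot $i$, we have $\varphi\le4+\frac43\varepsilon^2w$.

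Outside the window, $\boldsymbol Z$ is affine on each of $[0,2-\varepsilon^2]$, $[2+\varepsilon^2,3]$ and $[3,4]$. On each of these intervals, $\varphi$ is convex, since up to a constant it is a sum of two quadratic-over-linear functions. It tends to $0$ at $0$ and at $4$, equals $4$ at both ends of the window, and satisfies $\varphi(3)<4$. So $\varphi\le4$ outside the window.

*At least three pieces.* Write $\boldsymbol Z(u)=\min(u,4-u)\boldsymbol e_0+\boldsymbol Y(u)$. Every interval has gain at most $C_0^2\varepsilon^2$ for the path $\boldsymbol Y$, where $C_0$ is an absolute constant. Indeed, the derivatives of $a(u)-\min(u,4-u)$ and of $\varepsilon\max(u-3,0)$ have squared $L^2$ norm $\mathcal O(\varepsilon^2)$. In addition, at most two tents have a non-zero increment on $(u,v]$, and each squared increment is at most $2\varepsilon^2(v-u)$.

The path $\min(u,4-u)$ has total gain at most $4$ on any partition. By Minkowski's inequality, a partition into $q$ pieces has total gain at most $(2+C_0\varepsilon\sqrt q)^2$ for $\boldsymbol Z$. For $q\ge3$ and $\varepsilon$ small enough, its score is at most $3/2$.

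We conclude that the single cut at the centre of slot $i$ beats, by at least $c_1/\sqrt k$, every partition other than a single cut in the interior of slot $i$. Here $c_1>0$ is an absolute constant.

#### C.2 | Transfer to the Entropy Cost

Let $n$ be the smallest multiple of $4k/\varepsilon^2$ that exceeds $\beta k^3$. Under the change of variable $u=4t/n$, the slot centres and the point $u=3$ correspond to integer times. Take $D=2k+2$ components, indexed by $(j,\pm)$ for $0\le j\le k$, and set

$$y_{t,(j,\pm)}=\frac1D\pm\sqrt{\frac{\beta n}{4D}}\,\Big[Z_j\Big(\frac{4t}n\Big)-Z_j\Big(\frac{4(t-1)}n\Big)\Big].$$

Each $Z_j$ is Lipschitz with constant $\mathcal O(\sqrt k)$, so every component equals $(1+\mathcal O(k^{-1/2}))/D$. For large $k$, the signal is therefore compositional.

We have $(1+x)\log(1+x)+(1-x)\log(1-x)=x^2(1+\mathcal O(x^2))$. It follows that, uniformly over intervals $J$,

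$$|J|\log D-c(J)=\big(1+\mathcal O(1/k)\big)\,\beta\cdot\operatorname{gain}(J).$$

The error changes the score of a partition with at most two pieces by $\mathcal O(1/k)$. For large $k$, it leaves all other scores below $7/4$. So any segmentation other than a single cut in the interior of slot $i$ has a criterion that exceeds that of the central cut by at least $c_1\beta/(2\sqrt k)$.

Take $k=\lfloor c_2\eta^{-2}\rfloor$, with $c_2\le1/4$ small enough that $c_1/(2\sqrt k)>2\eta$. By (2), every $\eta$-solution for the $i$th signal is a single cut in the interior of slot $i$. The $k$ signals agree up to time $3n/4$. The set $\mathcal A_{3n/4}$ must therefore meet the interior of every slot, and so has at least $k$ elements. □

## Appendix D

### Proof of Theorem 3

We encode a closest-pair problem in a categorical signal. The signal contains many short blocks, each of which exactly pays for its own penalty. The optimum is then decided by the two ends of one long segment.

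#### D.1 | Construction

Let $n=2^r$, where $r$ is a large power of two, and let $h=\mathcal O(r)$ be a positive even integer. Let $D-1$ be the smallest power of two that exceeds $2h$, and set

$$b=(D-1)r/2,\qquad R=(b-h)/2,\qquad P=\lfloor n/(b^2r)\rfloor.$$

Then $\beta_{\rm BIC}=b\log2$, the integer $4b$ divides $n$, and $h\log b=o(R)$. We use two *plain* symbols, $+$ and $-$, and $2h$ *markers* $(k,\pm)$, with $1\le k\le h$. Any remaining symbols do not occur.

For $\sigma\in\{+,-\}^h$, let

$$B(\sigma)=+^R\,(1,\sigma_1)\cdots(h,\sigma_h)\,+^R,$$

and let $\bar B(\sigma)$ be the same word with every sign reversed. These words have length $b$ and are called *signed blocks*. A *neutral block* has the same layout, but its $2R$ plain symbols alternate, starting with $+$.

A *period* is either a word $B(\sigma)\bar B(\sigma)$, or two neutral blocks whose markers are all positive in the first and all negative in the second. Every period has the same mean $\boldsymbol\mu$, which gives mass $R/b$ to each plain symbol and $1/(2b)$ to each marker.

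Take sign vectors $\sigma^1,\dots,\sigma^P$ and $\tau^1,\dots,\tau^P$. The first half of the signal consists of the periods $B(\sigma^i)\bar B(\sigma^i)$, for $i=1,\dots,P$, followed by neutral periods. The second half is the mirror image of the word built in the same way from the $\tau^j$.

Put $g(J)=E(\mathbf S_J,\boldsymbol\mu)$. By (4), minimizing $F_\beta$ is the same as maximizing

$$\Gamma(\mathcal T):=\sum_{J\in\mathcal T}\big[g(J)-\beta\big].$$

A signed block has $g(J)=b\log2=\beta$.

#### D.2 | Bounds for Other Intervals

Let $x\ge y$ be the counts of the two plain symbols in $J$. Always $x-y\le4R$, and $x-y\le2R$ if $J$ lies in one half of the signal.

The count of each marker is within $2$ of $|J|/(2b)$, so each marker contributes $\mathcal O(\log b)$ to $g(J)$. The plain symbols contribute

$$x\log\frac{2x}{x+y}+y\log\frac{2y}{x+y}+\mathcal O(h),$$

because $x+y$ is within $4h$ of $2R|J|/b$ and at most twice this value. The binary entropy at $p$ is at least $4p(1-p)\log2$. Hence, uniformly in $J$,

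$$g(J)\le\frac{(x-y)^2}{x+y}\log2+o(R).\tag{D1}$$

Call a position *deep* if it is at distance at least $100b$ from every signed block. Suppose that $J$ contains a deep position. Either $J$ meets no signed block, and $x-y\le2$, or else $x+y\ge198R$. In both cases, (D1) gives

$$g(J)\le\beta/3.\tag{D2}$$

We next show that

$$g(J)\le\beta-\tfrac12\quad\text{unless $J$ is a signed block}.\tag{D3}$$

Suppose that $g(J)>\beta-\frac12$. By (D2), $J$ lies in one half, so $x-y\le2R$. Then (D1) forces $x=2R+o(R)$ and $y=o(R)$.

Read from the outer end of that half, the plain symbols form runs of length $2R$ with alternating signs, followed by an alternating sequence. The ends of $J$ are therefore within $o(R)$ of the ends of a signed block, and $J$ contains exactly the markers of that block. With $\ell=x+y+h$,

$$g(J)=\psi(x,y):=x\log\frac{xb}{\ell R}+y\log\frac{yb}{\ell R}+h\log\frac{2b}{\ell}.$$

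In this range, $\partial_x\psi=\log(xb/(\ell R))=\log2+o(1)$, while $\partial_y\psi=\log(yb/(\ell R))$ tends to $-\infty$. Move from $(2R,0)$ to $(x-y,0)$, and then diagonally to $(x,y)$. This gives

$$\psi(x,y)\le\beta-\tfrac12\big[2R-(x-y)\big]-\tfrac12y.$$

Since $x$ and $y$ are integers, we must have $(x,y)=(2R,0)$. Thus $J$ is the signed block, which proves (D3).

#### D.3 | Structure of the Optimum

Suppose that $\Gamma(\mathcal T)>-\beta$. By (D3), no term of $\Gamma$ is positive. If two segments contained deep positions, (D2) would give $\Gamma(\mathcal T)\le-4\beta/3$. A single segment $J_0$ therefore contains all the deep positions, and its length is $n(1-\mathcal O(1/(br)))$.

The counts in $J_0$ differ from $|J_0|\boldsymbol\mu$ by a relative amount $\mathcal O(b/n)$. A Taylor expansion gives

$$g(J_0)=\Big(1+\mathcal O\Big(\frac1{br}\Big)\Big)\frac{Q}{2n},\qquad Q:=\sum_{i:\,\mu_i>0}\frac{(S_{J_0,i}-|J_0|\mu_i)^2}{\mu_i}=\mathcal O(b^2).$$

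In particular, $g(J_0)<\frac12$. By (D3), all the other segments are signed blocks.

It follows that $J_0$ consists of whole periods, possibly preceded by some $\bar B(\sigma^i)$ and possibly followed by the mirror image of some $\bar B(\tau^j)$. Conversely, each such choice of $J_0$ yields a segmentation with $\Gamma=g(J_0)-\beta$.

With neither extra block, $Q=0$. With one, $Q=2Rb+hb=b^2$. With both,

$$Q=8Rb+4b\big(h-d_H(\sigma^i,\tau^j)\big)=4b\big(b-d_H(\sigma^i,\tau^j)\big),$$

where $d_H$ is the Hamming distance. In this last case,

$$\Gamma(\mathcal T)=-\beta+\frac{2b}{n}\big(b-d_H(\sigma^i,\tau^j)+o(1)\big).$$

Since $d_H\le h=o(b)$, any segmentation within $b/n$ of the optimum uses both extra blocks, and its pair $(i,j)$ minimizes $d_H(\sigma^i,\tau^j)$.

An optimal segmentation has at most $4P+1$ segments. For $\eta\le n^{-2}$, we have $\eta\beta(4P+1)<b/n$. Hence every $\eta$-solution identifies a closest pair.

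#### D.4 | Proof of Part (a)

Take $h=r$, so that $D=4r+1$ and $P=\lfloor n/(4r^5)\rfloor$. Choose distinct vectors $\sigma^1,\dots,\sigma^P$.

If every $\tau^j$ equals $\sigma^i$, the long segment of any $\eta$-solution starts at $(2i-1)b$ and ends after $n/2$. The first half of the signal does not depend on $i$. For $n/4\le t\le n/2$, the set $\mathcal A_t$ must therefore contain all $P$ indices $(2i-1)b$. □

#### D.5 | Proof of Part (b)

We may assume that $\epsilon<1$. Take the constant $c_0$ that Assumption 1 provides for $\epsilon/3$. Consider two sets of $N$ vectors of dimension $d=\lceil c_0\log N\rceil$, padded with a zero coordinate if necessary so that $d$ is even.

We use the standard reduction from orthogonality to Hamming distance (see Alman and Williams 2015). In the first set, replace each $0$ by $(+,+,+)$ and each $1$ by $(-,-,+)$. In the second set, replace each $0$ by $(-,+,+)$ and each $1$ by $(+,+,-)$. The images of $\boldsymbol u$ and $\boldsymbol v$ have length $h=3d$ and are at Hamming distance $d+2\boldsymbol u^\top\boldsymbol v$.

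Choose $n=2^r$, with $r$ a power of two, such that $\sqrt N<n\le N$. Then $D\le c\log n$, where $c$ depends only on $c_0$. Split each set into groups of $P$ vectors, repeating vectors if needed. For each pair of groups, segment the corresponding signal and test whether the closest pair found is orthogonal. A randomized segmentation algorithm is repeated $\mathcal O(\log N)$ times.

Suppose that segmentation takes time $\mathcal O(n^{2-\epsilon})$. Since $P=\Omega(n/\log^5n)$, the total time is

$$(N/P)^2\,n^{2-\epsilon}(\log N)^{\mathcal O(1)}\le N^{2-\epsilon/2}(\log N)^{\mathcal O(1)}.$$

This contradicts Assumption 1. □
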